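# LOWER BOUNDS FOR RATIONAL REDUCTIONS OF LINEAR PROGRAMMING TO LINEAR MATRIX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duality turns a linear program with $m$ inequality constraints and $n$ non-negative variables into a system of $2(m+n)$ linear inequalities on a manifold of dimension $m+n-1$. We prove that neither number can be lowered by any system whose coefficients are rational functions of the data and whose solutions give the optimum through an affine map. This remains true if the system may be a linear matrix inequality, and if it has to work only for one fixed positive constraint matrix and for generic solvable data.

For any fixed matrix with bounded feasible regions, the least dimension is shown to lie between two bounds, one given by a covering number and the other by a packing number. They coincide for two-sided constraints and for acyclic networks. The lower bounds decrease only linearly in the number of preliminary sign tests, and the bound on the dimension also holds for systems that are correct only in the limit of a parameter. It fails for copositive constraints.

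## 1. INTRODUCTION

A relaxation method solves inequalities, so an optimization problem has to be converted before such a method can be applied to it. The usual conversion joins the primal constraints, the dual constraints and the equality of the two objective values. It is used by Oettli [13], and it is the first half of the dual relaxation method of Tanabe [16]. Tanabe obtains $2(m+n)$ inequalities on a linear manifold of dimension $m+n-1$, written directly in the original data, and solves them by a finite Gauss-Newton process.

That method was designed for problems in which storage is scarce, and for them the conversion is expensive. It doubles the number of inequalities, and it replaces $n$ unknowns by $m+n-1$ even when $m$ is far larger than $n$. We ask whether a cheaper conversion exists.

A competing system is given considerable freedom. Its coefficients may be rational functions of the data of any degree. It may contain any number of linear equations, it may fail on a hypersurface of data, and it may behave arbitrarily when there is no optimum. Above all, it may be a linear matrix inequality. The order of the matrix then takes the place of the number of inequalities.

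Consider a problem with $N$ inequalities in all, whose constraint matrix is fixed and whose feasible regions are bounded. Let $h$ be the largest number of constraint normals in an open half-space, and let $\nu$ be the largest number of disjoint positively dependent sets of normals. The results are as follows.

(a) Every such system has dimension at least $h$ and order at least $2h+2$. If it must also be inconsistent for generic problems without an optimum, its order is at least $N+h+1$.

(b) Dimension $N-\nu$ is attained by linear inequalities, possibly exponentially many.

(c) For $Ax\le b$, $x\ge0$ with $A$ positive, $h=m+n-1$, so Tanabe's system is exactly optimal in both respects. For two-sided constraints with non-zero normals the least dimension is exactly $N/2$. For an acyclic network it is the number of arcs minus the least number of arcs meeting every directed cut.

Reductions of linear programming to other problems continue to be simplified [1], and algorithms exist for generic parametric matrix inequalities [12]. We know of no published lower bound for the conversion considered here. The theory of extended formulations [7, 17] concerns a fixed convex set, whereas here all coefficients may depend on the objective and on the right-hand side.

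The closest earlier result is Rabin's theorem [14], reworked by Montaña, Pardo and Recio [11], that $r$ sign conditions are needed to certify the positivity of $r$ independent linear forms. Our counting of signs by characters is the fan argument of Bröcker's theory [2, 5]. When the inequalities are linear, that argument can be applied to vertices and to basic dual solutions, since these are rational in the data.

For matrix inequalities there are two obstacles. Solutions need not lie in the field of the coefficients (compare [15]), and exact dual solutions need not exist. We overcome them by a descent through quadratic extensions, applied to dual solutions with infinitesimal errors. Averaging over conjugates was used for sums of squares by Hillar [8]. Fields of power series were used to prove limitations of semidefinite representations by Bodirsky, Kummer and Thom [4].

The following notation is used.

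$G_e$ : row $e$ of a matrix $G$.

$G^t$ : the transpose of $G$.

$Y\succeq0$ : $Y$ is symmetric and positive semidefinite.

$\langle Y,M\rangle$ : the trace of $YM$.

$\mathbf 1_e$ : the $e$-th unit vector.

## 2. FORMULATION OF THE PROBLEM

Let $A$ be an $m\times n$ matrix. The problem

$$\text{maximize } c^tx\quad\text{subject to}\quad Ax\le b,\quad x\ge0 \tag{1}$$

has the primal-dual system

$$Ax\le b,\quad x\ge0,\quad A^ty\ge c,\quad y\ge0,\quad c^tx=b^ty. \tag{2}$$

This is the system of [16] for a problem without equality constraints or free variables.

It is convenient to treat all inequalities alike. Fix a real $N\times n$ matrix $G$, with $n\ge1$, and consider

$$\text{maximize } c^tx\quad\text{subject to}\quad s(x)\equiv g-Gx\ge0, \tag{3}$$

with data $\theta=(g,c)$. We assume throughout that

$$Gx\le0\quad\text{only for}\quad x=0. \tag{4}$$

Then $G$ has rank $n$ and all feasible regions are bounded. We call $\theta$ *solvable* if (3) has an optimal solution. By (4), this happens whenever (3) is feasible.

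A *system* of *dimension* $d$ and *order* $q$ consists of an inequality and an output,

$$M(z)\equiv M_0+\sum_{i=1}^dz_iM_i\succeq0,\qquad X(z)\equiv X_0+\sum_{i=1}^dz_iX_i. \tag{5}$$

The $M_i$ are symmetric $q\times q$ matrices, the $X_i$ are $n$-vectors, and all entries are real rational functions of $\theta$. They may depend on $G$ in any way. Diagonal matrices give $q$ linear inequalities.

**Definition:** A system is a *formulation* of (3) if there is a non-zero polynomial $\Delta$, divisible by all its denominators, with the following property. For every solvable $\theta$ with $\Delta(\theta)\ne0$, the inequality $M(z)\succeq0$ has a solution, and $X(z)$ is optimal for every solution $z$. The formulation is *sound* if, in addition, there is no solution when $\theta$ is not solvable and $\Delta(\theta)\neq0$.

Linear equations in $z$ may be allowed as well. They can be eliminated over the field of rational functions, at the cost of an extra factor in $\Delta$. They do not count towards the order, and the dimension is measured after their elimination.

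Formulations of (1), with data $(b,c)$, are defined in the same way. Thus (2) is a sound formulation of dimension $m+n-1$ and order $2(m+n)$.

We also allow some preliminary comparisons. A *formulation with $k$ sign tests* is a binary tree of depth at most $k$. Each inner node branches on the sign of a non-zero polynomial in $\theta$, which we take to divide $\Delta$. Each leaf carries a system, and the requirements above are imposed on the system that $\theta$ reaches.

Two numbers attached to $G$ will be used. The first is

$$h\equiv\max_{w\in\mathbb R^n}\#\{e:G_ew>0\}. \tag{6}$$

Call $a\in\mathbb R^N$ a *positive dependency* if $a\ge0$, $a\ne0$ and $G^ta=0$. The second number, $\nu$, is the largest number of positive dependencies with disjoint supports.

By Gordan's theorem, a set of rows is positive at some $w$ exactly when it contains the support of no positive dependency. Hence $N-h$ is the least number of rows meeting all these supports. Together with (4), this gives

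$$1\le\nu\le N-h. \tag{7}$$

If $G$ has no zero row, comparing a generic $w$ with $-w$ shows that $h\ge N/2$.

## 3. LOWER BOUNDS BY REFLECTION AND DESCENT

**THEOREM 3.1:** Let $G$ satisfy (4), and let $0\le k<h$. Every formulation of (3) with $k$ sign tests has a leaf whose system satisfies

$$d\ge h-k,\qquad q\ge2(h-k)+2. \tag{8}$$

If the formulation is sound, the same system also satisfies

$$q\ge N+h+1-2k. \tag{9}$$

The proof needs several lemmas. We first choose coordinates in which one vertex is optimal exactly on the positive orthant. A system that is too small will then be shown to miss some change of signs of these coordinates.

Fix the formulation. After multiplying $\Delta$ by finitely many linear forms in $c$, we may assume that $c$ is not a linear combination of fewer than $n$ rows of $G$ when $\Delta(\theta)\neq0$. For such data the optimal solution, if it exists, is unique.

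Let $w$ attain (6). Number the rows and scale $w$ so that $G_ew\ge1$ for $e\le h$. These rows span $\mathbb R^n$. Otherwise some $w'\ne0$ is orthogonal to them, and by (4) another row is positive at $w'$. Then $w+\lambda w'$ contradicts (6) for large $\lambda$.

Choose a set $B\subset\{1,\dots,h\}$ of $n$ independent rows, and put

$$g=Gx^0+\sum_{e\notin B}t_e\mathbf 1_e,\qquad c=\sum_{e\in B}t_eG_e^t. \tag{10}$$

The map $(x^0,t_1,\dots,t_N)\mapsto(g,c)$ is a linear bijection. We can therefore fix $x^0\in\mathbb R^n$ so that the data $\theta(t)$ in (10) make $\Delta(\theta(t))$ a non-zero polynomial in $t$. Define

$$\Psi(x)\equiv\sum_{e\in B}s_e(x)=\sum_{e\in B}G_e(x^0-x).$$

This function vanishes at $x^0$ and is positive at every other feasible point.

**LEMMA 3.2:** Suppose that no $t_e$ is zero, and put $\kappa=\max_e|G_ew|$.

(i) If all $t_e$ are positive, $x^0$ is the only optimal solution.

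(ii) If some $t_e$ is negative, $\Psi$ is positive at every optimal solution.

(iii) If $t_e\ge\kappa\max_{j\le h}|t_j|$ for all $e>h$, then $\theta(t)$ is solvable.

Proof) We have $s_e(x^0)=t_e$ for $e\notin B$, and

$$c^t(x^0-x)=\sum_{e\in B}t_es_e(x).$$

This gives (i).

For (ii) it is enough to show that $x^0$ is not optimal. If $t_e<0$ for some $e\notin B$, it is infeasible. Otherwise all constraints outside $B$ are slack at $x^0$, and $t_e<0$ for some $e\in B$. Increasing this $s_e$ slightly, with the other slacks in $B$ kept at zero, improves the objective.

For (iii), the point $x^0-\lambda w$ is feasible with $\lambda=\max_{j\le h}|t_j|$. ∎

We now regard $t_1,\dots,t_N$ as infinitesimals, and add one more, $t_0$, to measure errors. A *lattice* will mean a group $\Gamma\subset\mathbb Q^{N+1}$ that contains $\mathbb Z^{N+1}$ with finite index. Exponents $\gamma=(\gamma_0,\dots,\gamma_N)$ are ordered lexicographically. Let $K_\Gamma$ be the field of series

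$$f=\sum_{\gamma\in\Gamma}f_\gamma t^\gamma,\qquad t^\gamma=t_0^{\gamma_0}\cdots t_N^{\gamma_N},$$

with real coefficients and well-ordered support. The least exponent of $f\ne0$ is written $\operatorname{ord}f$, and the sign of $f$ is that of the corresponding coefficient. Thus

$$0<t_0\ll t_1\ll\dots\ll t_N\ll1.$$

Let $F$ be the union of all the $K_\Gamma$, and let $F_0$ be the subfield of series not involving $t_0$. Both are henselian valued fields with divisible value group and residue field $\mathbb R$. Such fields are real closed [6, Section 4.3]. We use Tarski's transfer principle [3, Chapter 5]: a first-order statement with parameters in a real closed field has the same truth value in every real closed extension. In particular, Lemma 3.2 and the defining properties of the formulation hold over $F_0$ and $F$.

Call $f\in F$ *bounded* if all its exponents have $\gamma_0\ge0$, and *negligible* if they all have $\gamma_0>0$. An element is negligible exactly when its absolute value is less than every positive element of $F_0$. The inverse of a non-negligible element is bounded. Keeping only the terms with $\gamma_0=0$ defines a ring homomorphism $f\mapsto\bar f$ from the bounded elements onto $F_0$, and its kernel consists of the negligible elements.

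The data $\theta(t)$, which lie in $F_0$, reach one leaf of the tree. From now on $M$ and $X$ denote the system of this leaf evaluated at $\theta(t)$, and

$$\psi(z)\equiv\Psi(X(z)).$$

The coefficients of $M$ and $\psi$ belong to $\mathbb R(t_1,\dots,t_N)$.

A *character* of $\Gamma$ is a homomorphism $\chi:\Gamma\to\{1,-1\}$. It defines an automorphism of $K_\Gamma$,

$$f^\chi\equiv\sum_\gamma\chi(\gamma)f_\gamma t^\gamma,\qquad\text{with}\qquad \operatorname{sign}f^\chi=\chi(\operatorname{ord}f)\operatorname{sign}f. \tag{11}$$

This automorphism preserves supports, and hence negligibility. We apply it to vectors, matrices and affine functions coefficient by coefficient, so that $(M(z))^\chi=M^\chi(z^\chi)$.

**Definition:** A character is *compatible* if it fixes $t_0$ and preserves the signs of the test values on the path taken by $\theta(t)$. It is *admissible* if it also fixes $t_{h+1},\dots,t_N$. It is *inner* if it fixes every $t_e$, and *reflecting* otherwise.

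If $\chi$ is inner, then $M^\chi=M$ and $\psi^\chi=\psi$. If it is also non-trivial, then $\ker\chi$ is a lattice of smaller index, and

$$\tfrac12(f+f^\chi)\in K_{\ker\chi}\qquad\text{for all } f\in K_\Gamma. \tag{12}$$

**LEMMA 3.3:** Let $f_1,\dots,f_r$ be non-zero elements of $K_\Gamma$. If $r<h-k$, some non-trivial admissible character preserves all their signs. If $r<N-k$, some non-trivial compatible character does so.

Proof) Since $\Gamma$ is free of rank $N+1$, its characters form a vector space of dimension $N+1$ over the field of two elements. By (11), preserving one sign is one homogeneous linear condition. There are at most $1+k+(N-h)+r$ conditions in the first case and at most $1+k+r$ in the second. Each number is at most $N$. ∎

**LEMMA 3.4:**

(i) The inequality $M(z)\succeq0$ has a solution in $F_0^d$, and $\psi$ vanishes at every solution in $F^d$.

(ii) If $\chi$ is admissible and reflecting, then $M^\chi(z)\succeq0$ has a solution in $F_0^d$. At all its solutions $\psi^\chi$ has the same value, which is a positive element of $F_0$.

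(iii) If the formulation is sound and $\chi$ is compatible and reflecting, then $\psi^\chi$ is positive at every solution of $M^\chi(z)\succeq0$.

Proof) Since $\Delta(\theta(t))\ne0$, part (i) follows from Lemma 3.2(i).

Let $\chi$ be compatible and reflecting. Then $\Delta(\theta(t^\chi))\neq0$, and the data $\theta(t^\chi)$ reach the same leaf. Evaluation at these data gives $M^\chi$ and $\psi^\chi$. At least one of $t_1^\chi,\dots,t_N^\chi$ is negative, so Lemma 3.2(ii) proves (iii).

If $\chi$ is admissible, Lemma 3.2(iii) shows that these data are solvable. Their optimal solution is unique and lies in $F_0^n$. Lemma 3.2(ii) now proves (ii). ∎

The next two lemmas are standard, and short proofs are included.

**LEMMA 3.5:** Let $M(z)\succeq0$ be any consistent linear matrix inequality over a real closed field.

(i) Suppose that an affine function $\phi$ is non-positive at all solutions. For every $\delta>0$ there are $Y\succeq0$ and $\lambda\ge0$ such that all coefficients of $\phi(z)+\langle Y,M(z)\rangle+\lambda$ have absolute value at most $\delta$.

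(ii) If $M(z)$ is never positive definite, there is $Z\succeq0$ of trace one with $\langle Z,M(z)\rangle=0$ for all $z$.

Proof) By transfer we may work over $\mathbb R$. Let $z^0$ be a solution.

(i) The functions $\langle Y,M(\cdot)\rangle+\lambda$ form a convex cone. Suppose that the linear functional $f_0+\sum f_iz_i\mapsto\tau f_0+\sum\zeta_if_i$ is non-negative on this cone. Then $\tau\ge0$ and $\tau M_0+\sum\zeta_iM_i\succeq0$. Hence $(z^0+\alpha\zeta)/(1+\alpha\tau)$ is a solution for every $\alpha>0$. Letting $\alpha$ grow shows that the functional is non-positive at $\phi$. By separation, $-\phi$ lies in the closure of the cone.

(ii) Separate the affine space $\{M(z)\}$ from the positive definite cone. This gives a non-zero $Z\succeq0$ with $\langle Z,M(z)\rangle\le0$ for all $z$. An affine function that is bounded above is constant, and this one is non-negative at $z^0$. ∎

**LEMMA 3.6:** A positive semidefinite matrix $Y$ of rank $r$ over $K_\Gamma$ can be written over $K_\Gamma$ as

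$$Y=\sum_{j=1}^r\mu_jv_jv_j^t,\qquad\mu_j>0, \tag{13}$$

where the entries of the $v_j$ lie in $[-1,1]$ and $\bar v_1,\dots,\bar v_r$ are linearly independent over $F_0$.

Proof) Let $\mu_1$ be a largest diagonal entry, and let $v_1$ be its column divided by $\mu_1$. The entries of $v_1$ lie in $[-1,1]$ because $Y_{ij}^2\le Y_{ii}Y_{jj}$. The matrix $Y-\mu_1v_1v_1^t$ is positive semidefinite of rank $r-1$, and its pivot row is zero. Repeat the operation. Each $v_j$ has a one in its own pivot position and zeros in all earlier ones. The same is true of $\bar v_j$, which gives the independence. ∎

**Definition:** A *certificate* is a matrix $Y\succeq0$ over $F$ such that all coefficients of

$$E_Y(z)\equiv\psi(z)+\langle Y,M(z)\rangle \tag{14}$$

are negligible.

Fix a solution $z^0\in F_0^d$ of $M(z)\succeq0$. To see that certificates exist, apply Lemma 3.5(i) with $\phi=\psi$ and $\delta=t_0$. Evaluation at $z^0$ shows that $\langle Y,M(z^0)\rangle+\lambda$ is negligible. Both terms are non-negative, so $\lambda$ is negligible and may be omitted.

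**LEMMA 3.7:** Let $Y$ be a certificate over $K_\Gamma$, and let $\chi$ be a non-trivial admissible character with $Y^\chi\succeq0$. Then $\chi$ is inner, and $\frac12(Y+Y^\chi)$ is a certificate over $K_{\ker\chi}$.

Proof) The function

$$\psi^\chi(z)+\langle Y^\chi,M^\chi(z)\rangle$$

has negligible coefficients, so its values on $F_0^d$ are negligible. If $\chi$ were reflecting, its value at a solution given by Lemma 3.4(ii) would be at least a positive element of $F_0$. Hence $\chi$ is inner, and $Y^\chi$ is a certificate. Certificates form a convex set, and (12) applies. ∎

**LEMMA 3.8:** $d\ge h-k$.

Proof) Choose $\Gamma$ of least index such that a certificate exists over $K_\Gamma$. Among these certificates choose $Y$ of least rank $r$, and write it as in (13).

We first show that $r\le d$. Otherwise the linear parts of the functions $\ell_j(z)=v_j^tM(z)v_j$ are dependent. Thus $\sum\alpha_j\ell_j$ is a constant $\beta$ for some non-zero $\alpha\in K_\Gamma^r$. Changing the sign of $\alpha$ if necessary, we may assume that $\beta\ge0$ and that some $\alpha_j$ is positive. When $\beta>0$, the latter is automatic because $\ell_j(z^0)\ge0$. Put

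$$\lambda=\min_{\alpha_j>0}\mu_j/\alpha_j,\qquad Y'=\sum_j(\mu_j-\lambda\alpha_j)v_jv_j^t.$$

Then $Y'\succeq0$ has smaller rank, and $E_{Y'}=E_Y-\lambda\beta$. The linear coefficients are unchanged, and

$$\psi(z^0)\le E_{Y'}(z^0)\le E_Y(z^0). \tag{15}$$

Since $\psi(z^0)=0$, the constant term of $E_{Y'}$ is negligible too. So $Y'$ is a certificate, contrary to the choice of $Y$.

If $r<h-k$, Lemma 3.3 gives a non-trivial admissible character that keeps every $\mu_j$ positive. Then $Y^\chi\succeq0$, and Lemma 3.7 contradicts the choice of $\Gamma$. Hence $d\ge r\ge h-k$. ∎

To bound the order, we estimate the nullity and the rank of $M(z)$ separately.

**LEMMA 3.9:** At every solution $z\in F_0^d$, the kernel of $M(z)$ has dimension at least $h-k+1$.

Proof) Lemma 3.3, with $\Gamma=\mathbb Z^{N+1}$ and $r=0$, supplies an admissible reflecting character. By Lemma 3.4(ii), $\psi$ is therefore not identically zero. It vanishes at all solutions, so the solution set has no interior and $M$ is nowhere positive definite. Let $Z$ be given by Lemma 3.5(ii).

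Fix $T=t_0^{-p}$, where the integer $p\ge1$ is so large that $T$ exceeds the trace of some certificate. Call a certificate *normalized* if $\operatorname{tr}Y-T$ is negligible. Adding a suitable multiple of $Z$ shows that a normalized certificate exists. Choose one, $Y$, over a lattice $\Gamma$ of least possible index.

Write $Y$ as in (13), and delete the terms with negligible $\mu_j$. This changes its entries by negligible amounts, so it remains a normalized certificate. Let $r$ be the number of remaining terms. Since $T$ is not negligible, $r\ge1$.

Let $z\in F_0^d$ be a solution. The sum

$$\sum_{j=1}^r\mu_j\,v_j^tM(z)v_j=E_Y(z)$$

is negligible, and its terms are non-negative. Every $1/\mu_j$ is bounded, so every $v_j^tM(z)v_j$ is negligible. Thus $\bar v_j^tM(z)\bar v_j=0$, and the $r$ independent vectors $\bar v_j$ lie in the kernel of $M(z)$.

Suppose that $r-1<h-k$. Apply Lemma 3.3 to $\mu_2/\mu_1,\dots,\mu_r/\mu_1$. We obtain a non-trivial admissible $\chi$ for which all $\mu_j^\chi$ have the same sign. Since $\chi$ fixes $T$, the trace of $Y^\chi$ differs negligibly from $T$ and is positive. The common sign is therefore positive, and $Y^\chi\succeq0$.

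By Lemma 3.7, $\frac12(Y+Y^\chi)$ is a certificate over a lattice of smaller index. It is normalized, which contradicts the choice of $\Gamma$. Hence $r\ge h-k+1$. ∎

**LEMMA 3.10:** There is a solution $z\in F_0^d$ with $\operatorname{rank}M(z)\ge h-k+1$. If the formulation is sound, this solution also satisfies $\operatorname{rank}M(z)\ge N-k$.

Proof) Choose $\Gamma$ of least index such that there is a solution $z$ with entries in $F_0\cap K_\Gamma$. Write $M(z)$ as in (13), with $r=\operatorname{rank}M(z)$. Since $\psi(z)=0$, every character satisfies

$$\psi^\chi(z^\chi)=0. \tag{16}$$

Suppose first that the formulation is sound and $r<N-k$. Lemma 3.3 gives a non-trivial compatible $\chi$ with $M^\chi(z^\chi)\succeq0$. If $\chi$ is reflecting, (16) contradicts Lemma 3.4(iii). If it is inner, $\frac12(z+z^\chi)$ is a solution over a lattice of smaller index. This proves the second assertion.

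Now drop the assumption of soundness, and suppose that $r\le h-k$. Apply Lemma 3.3 to the ratios $\mu_j/\mu_1$ with $2\le j\le r$, of which there are fewer than $h-k$. We obtain a non-trivial admissible $\chi$ such that $M^\chi(z^\chi)$ is positive or negative semidefinite. The positive case is excluded as above, using Lemma 3.4(ii). Assume therefore that

$$-M^\chi(z^\chi)\succeq0.$$

If $\chi$ is reflecting, take a solution $z'$ from Lemma 3.4(ii). Then

$$M^\chi(2z'-z^\chi)=2M^\chi(z')-M^\chi(z^\chi)\succeq0.$$

By (16), the value of $\psi^\chi$ at this new solution is $2\psi^\chi(z')$. This is impossible, because $\psi^\chi$ has the same positive value at all solutions.

If $\chi$ is inner, then $z^\chi\ne z$ by the choice of $\Gamma$. Let $\gamma$ be an exponent occurring in $z-z^\chi$, and put

$$z_+=\tfrac12(z+z^\chi),\qquad z_-=\tfrac12t^{-\gamma}(z-z^\chi).$$

The character takes the value $-1$ at all exponents of $z-z^\chi$, and $\gamma_0=0$. So both vectors have entries in $F_0\cap K_{\ker\chi}$. For every $\lambda\ge t^\gamma$,

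$$M(z_++\lambda z_-)=M(z)+\frac{\lambda-t^\gamma}{2t^\gamma}\bigl(M(z)-M(z^\chi)\bigr)\succeq0.$$

Taking $\lambda=t_1^{-p}$ for a large integer $p$ gives a solution over $F_0\cap K_{\ker\chi}$. This again contradicts the choice of $\Gamma$. ∎

Proof of Theorem 3.1) The bound on $d$ is Lemma 3.8. At the solution given by Lemma 3.10, add the rank of $M(z)$ to its nullity, which is bounded below in Lemma 3.9. The sum is $q$, and this proves the remaining inequalities. ∎

## 4. CONSIDERATIONS ON SHARPNESS

This section examines how closely the bounds can be approached and how far the assumptions can be relaxed.

### A. ELIMINATION OF DUAL UNKNOWNS

It is familiar that the two multipliers of a two-sided constraint can be merged, and that one family of potentials can be removed from a transportation problem. Both are instances of the following Fourier-Motzkin elimination.

**THEOREM 4.1:** Under (4), problem (3) has a sound formulation of dimension $N-\nu$ consisting of linear inequalities. Consequently the least dimension $d(G)$ of a formulation without sign tests satisfies

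$$h\le d(G)\le N-\nu. \tag{17}$$

Proof) Let $a^1,\dots,a^\nu$ be positive dependencies with disjoint supports $C_1,\dots,C_\nu$. Take unknowns $x\in\mathbb R^n$ and $u\in\mathbb R^N$, with output $x$. Impose

$$Gx\le g,\qquad G^tu=c,\qquad (a^j)^tu=0\ \ (1\le j\le\nu),\qquad u_e\ge0\ \ \Bigl(e\notin\bigcup_jC_j\Bigr), \tag{18}$$

and, for every $(e_1,\dots,e_\nu)\in C_1\times\dots\times C_\nu$,

$$c^tx\ge g^tu-\sum_{j=1}^\nu(g^ta^j)\,\frac{u_{e_j}}{a^j_{e_j}}. \tag{19}$$

The $a^j$ are orthogonal to each other and to the columns of $G$. The $n+\nu$ equations are therefore independent, and the dimension is $N-\nu$.

For any $u$, put

$$\hat u=u-\sum_j\Bigl(\min_{e\in C_j}u_e/a_e^j\Bigr)a^j.$$

Under (18), $\hat u\ge0$ and $G^t\hat u=c$, so $\hat u$ is dual feasible. Moreover $g^ta^j=(g-Gx)^ta^j\ge0$. Hence the inequalities (19) together say that $c^tx\ge g^t\hat u$, and $x$ is optimal by weak duality.

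Conversely, let $x$ and $u^*$ be primal and dual optimal. Subtract multiples of the $a^j$ from $u^*$ to obtain a vector $u$ orthogonal to them. Then (18) holds. The vector $\hat u$ is unaffected by this subtraction, so it equals $u^*$ minus a non-negative combination of the $a^j$. Thus $g^t\hat u\le g^tu^*=c^tx$, and (19) holds. ∎

The dimension of the primal-dual system can thus be lowered whenever $\nu\ge2$, although (19) may contain exponentially many inequalities. We have not determined $d(G)$ when $\nu<N-h$.

### B. THE ORDER AND THE SIGN TESTS

For some matrices both the dimension and the order can be lowered. Consider maximizing $cx$ over a single variable subject to $l_i\le x\le u_i$ for $1\le i\le p$. Here $N=2p$ and $h=p$. Add to these constraints

$$y\ge0,\qquad\sum_iy_i=1,\qquad c\Bigl(x-\sum_iy_iu_i\Bigr)\ge0,\qquad c\Bigl(x-\sum_iy_il_i\Bigr)\ge0.$$

The resulting system forces $x=\min u_i$ if $c>0$, and $x=\max l_i$ if $c<0$. Whenever the problem is feasible, the system has a solution in which $y$ is a unit vector. It is therefore a sound formulation of dimension $h$ and order $N+h+2$. This order exceeds the bound (9) by only one.

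The dependence on $k$ in (8) is exact. Consider (1) with $n=1$ and all entries of $A$ equal to one, so that $h=m$. For $k<m$, use $k$ comparisons among the $b_i$ to discard $k$ redundant constraints. The system (2) for the remaining problem attains both bounds in (8).

### C. SYSTEMS THAT ARE CORRECT IN THE LIMIT

One might hope to save unknowns by using a very small or very large constant. Let the coefficients in (5) be rational in $\theta$ and a parameter $\varepsilon$. Call the system an *asymptotic formulation* if the following holds for every solvable $\theta$ outside the zero set of a non-zero polynomial, and every $\delta>0$. For all sufficiently small $\varepsilon>0$, the system is defined and consistent, and each of its outputs is within $\delta$ of an optimal solution.

**THEOREM 4.2:** Under (4), every asymptotic formulation has dimension at least $h$.

Proof) Use the construction of Section 3 with $k=0$ and one additional infinitesimal, placed so that $t_0\ll\varepsilon\ll t_1$. Require admissible characters to fix $\varepsilon$. The rank of the lattices and the number of conditions both increase by one, so the first assertion of Lemma 3.3 still holds.

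Let $F_0$ consist of the series in $t_1,\dots,t_N$, and $F_1$ of those in $\varepsilon,t_1,\dots,t_N$. Negligibility is still defined by the exponent of $t_0$. Call an element *small* if its absolute value is less than every positive element of $F_0$. This depends only on its least exponent, so it is preserved by characters.

For each positive $\delta\in F_0$, transfer gives a positive threshold in $F_0$ below which the parameter is sufficiently small. The same threshold is valid over $F_1$, and $\varepsilon$ lies below it. With Lemma 3.2, this has two consequences.

- The system has a solution $z^0\in F_1^d$, and $\psi$ is small at all solutions over $F_1$.
- For every admissible reflecting $\chi$, the inequality $M^\chi(z)\succeq0$ has a solution in $F_1^d$ at which $\psi^\chi$ exceeds a positive element of $F_0$.

The values of $\psi$ at the solutions form a bounded semialgebraic subset of $F_1$. It has a supremum $\beta\in F_1$, which is small. By transfer, $\psi\le\beta$ at all solutions over $F$.

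Now call $Y\succeq0$ a certificate if $E_Y$ has negligible linear coefficients and a small constant term. Apply Lemma 3.5(i) to $\psi-\beta$ with tolerance $t_0$. The resulting $E_Y$ has negligible linear coefficients. Its value at $z^0$ lies between $\psi(z^0)$ and $\beta$ plus a negligible element. So $Y$ is a certificate.

An affine function with negligible linear coefficients and a small constant term is small on $F_1^d$. Hence the proof of Lemma 3.7 applies, with the second consequence above in place of Lemma 3.4(ii). The proof of Lemma 3.8 applies as well, because both ends of (15) are small. ∎

### D. COPOSITIVE CONSTRAINTS

Theorem 3.1 is not a consequence of convexity alone. Recall that a symmetric matrix is copositive if its quadratic form is non-negative on the non-negative orthant.

**THEOREM 4.3:** If semidefiniteness in (5) is replaced by copositivity, then under (4) problem (3) has a sound formulation of dimension $n+1$.

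Proof) On the cone of vectors $(\xi,u,s,\tau)$ with $u,s,\tau\ge0$, define

$$Q=\|G\xi+s-\tau g\|^2+\|G^tu-\tau c\|^2+(c^t\xi-g^tu)^2.$$

Take unknowns $(x,\lambda)$, with output $x$. Require that $Gx\le g$ and that

$$\omega^2-2\omega(\tau c^tx-c^t\xi)+\lambda Q\ge0 \tag{20}$$

on this cone for all real $\omega$. Write $\xi$ and $\omega$ as differences of non-negative variables. Then (20) is the copositivity of a matrix that is affine in $(x,\lambda)$ and polynomial in the data. The linear inequalities can be appended as diagonal blocks.

Minimizing over $\omega$ turns (20) into

$$(\tau c^tx-c^t\xi)^2\le\lambda Q.$$

If $x$ is feasible, $Q$ has a zero with $\tau=1$ and $\xi$ optimal. The inequality then forces $x$ to be optimal.

Conversely, let $x$ be optimal. The linear function $\tau c^tx-c^t\xi$ vanishes at all zeros of $Q$ in the cone. This follows from duality if $\tau>0$, and from (4) if $\tau=0$. By Hoffman's theorem [9], the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. So on the cone the absolute value of this linear function is at most a constant times $\sqrt Q$, and a suitable $\lambda$ exists. ∎

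## 5. APPLICATIONS

We conclude with three classes of problems for which the least dimension is determined exactly. No sign tests are used in this section.

**THEOREM 5.1:** Let $m,n\ge1$, and let $A$ be a fixed $m\times n$ matrix with positive entries. Every formulation of (1) satisfies

$$d\ge m+n-1,\qquad q\ge2(m+n),$$

and (2) attains both bounds. The same is true of formulations in which all of $(A,b,c)$ are data.

Proof) Let $G$ consist of the rows of $A$ and $-I$. It satisfies (4). For $g=(b',b'')$, the substitution $x'=x+b''$ turns (3) into (1) with $b=b'+Ab''$. So a formulation of (1) gives one of (3) with the same dimension and order.

For small $\delta>0$, all rows of $G$ but one are positive at $w=(1,-\delta,\dots,-\delta)^t$. Hence $h=m+n-1$, and Theorem 3.1 applies.

If $A$ is part of the data, fix it at a positive value for which $\Delta(A,\cdot,\cdot)$ is not the zero polynomial. ∎

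**THEOREM 5.2:** Let $C$ be a fixed $p\times n$ matrix of rank $n$ without zero rows. For maximizing $c^tx$ subject to $l\le Cx\le u$, with data $(l,u,c)$, the least dimension of a formulation is $p$.

Proof) The rows of $G$ form $p$ opposite pairs. Thus $h=\nu=p$ and $N=2p$, and the two sides of (17) agree. ∎

Finally, take a connected acyclic directed graph with $N$ arcs whose underlying graph is not a tree. Let the columns of $G$ be a basis of its circulations. The vectors $g-Gx$ are then the flows with the same supplies as $g$, so (3) is the uncapacitated minimum cost flow problem with variable supplies and costs. A *directed cut* is the set of arcs leaving a non-empty proper set of nodes that no arc enters.

**THEOREM 5.3:** For this network problem the least dimension of a formulation is $N-\tau$, where $\tau$ is the least number of arcs meeting every directed cut. For the transportation problem with $p\ge2$ sources and $r\ge2$ sinks it is $pr-\max(p,r)$.

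Proof) An acyclic graph has no non-zero non-negative circulation, so (4) holds. The kernel of $G^t$ consists of the potential differences along the arcs. Every directed cut is therefore the support of a positive dependency. Conversely, a level set of the potential shows that every such support contains a directed cut. Hence $N-h=\tau$, and $\nu$ is the largest number of disjoint directed cuts.

The theorem of Lucchesi and Younger [10] states that the largest number of disjoint directed cuts equals the least number of arcs meeting all of them. So the two sides of (17) agree.

In the transportation network, the arcs at the individual nodes of the larger side form $\max(p,r)$ disjoint directed cuts. On the other hand, a set of nodes that no arc enters contains either no sink or all the sources. Every directed cut therefore contains all the arcs at some node. There is a set of $\max(p,r)$ arcs touching every node, and it meets every directed cut. Thus $\tau=\max(p,r)$. ∎

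These results concern the size of a consistent system from which the optimum is read by an affine map. They do not bound running times, and they do not cover methods that recover the optimum from a least squares solution of an inconsistent system.
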